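# LEARNING WITH FINITE MEMORY WHEN THE DATA MAY BE REREAD

Claude

*Autonomous unpublished manuscript*

**0. Abstract and summary.** Hellman and Cover found the least probability of error with which a time-invariant $m$-state automaton, seeing each observation once, can test two hypotheses. It is positive whenever the likelihood ratio is bounded away from zero and infinity. This paper makes one change in their model: the observations remain on a read-only tape, and the automaton may step backward as well as forward. It still has no clock and cannot write. It is shown that finite memory then places no restriction on what can be learned. Let $H_1,\cdots,H_M$ be arbitrary composite hypotheses on an arbitrary sample space, subject only to the existence of one event whose probability is never $0$ or $1$. If a statistician with unlimited memory, measuring with finite but increasing precision, can decide among them consistently, then an automaton with at most $m_0M^2$ states can do so with long-run proportion of errors equal to zero. Here $m_0$ is an absolute constant. The same number of states suffices for an automaton which halts in polynomial time on a sample of size $n$ and whose probability of error tends to zero. The converses also hold. On a countable sample space the proviso about precision is unnecessary. For two simple hypotheses, two states make the error arbitrarily small and four make it zero. Randomization is indispensable.

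**1. Introduction.** Let $H_1,\cdots,H_M$ be disjoint families of probability measures on a measurable space $\mathfrak X$, and let $H$ be their union. Independent observations are drawn from an unknown $P\in H$, and the index $t$ for which $P\in H_t$ is to be found.

For two equally likely simple hypotheses, Hellman and Cover [10] proved that the infimum of the long-run probability of error over all time-invariant $m$-state automata is

$$P^*=(1+\gamma^{(m-1)/2})^{-1},\tag{1}$$

where $\gamma$ is the ratio of the essential supremum to the essential infimum of the likelihood ratio. Their automaton is under two restrictions. It retains little, and it never sees an observation again. The purpose of this paper is to determine what can be learned when only the first is imposed.

Let each cell of a tape hold one observation. An *automaton* has a state $T_n\in\{1,\cdots,m\}$ and a reading head at position $L_n$, which evolve by

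$$(T_{n+1},\,L_{n+1}-L_n)=f(T_n,X_{L_n}),\qquad L_{n+1}-L_n\in\{-1,0,1\}.\tag{2}$$

The rule $f$ is measurable and may be randomized, afresh at each step. It has no access to $n$ or to $L_n$. The decision at time $n$ is $d(T_n)\in\{1,\cdots,M\}$. The automata of [10] are those which always move to the right.

Such an automaton can be used in two ways. In the first, the tape is unbounded in both directions and carries no marks. Following the criterion of [10], the automaton is said to *learn* the hypotheses if, for every $t$ and every $P\in H_t$,

$$\lim_{n\to\infty}n^{-1}\#\{i\le n: d(T_i)\ne t\}=0\qquad\text{a.s.}\tag{3}$$

In the second, the tape holds $X_1,\cdots,X_n$ between two end markers, and some states are halting states. The automaton, which is the same for all $n$, is called *consistent* if for every $P\in H$ the probability that it halts with the correct decision tends to one.

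The standard of comparison is a consistent sequence of tests $\delta_n(X_1,\cdots,X_n)$, with no limit on memory or computation. Such a sequence has *finite precision* if each $\delta_n$ depends on the observations only through the classes they occupy in a finite partition of $\mathfrak X$. The partition may vary with $n$.

A sequence of events $A_1,A_2,\cdots$ defines a pseudometric

$$\textstyle\sum_i 2^{-i}|P(A_i)-Q(A_i)|\tag{4}$$

on $H$. The hypotheses satisfy *Condition F* if, for some such sequence, each $H_t$ is a countable union of closed subsets of $H$. The main result, Theorem 4, says that this condition is necessary and sufficient for the automaton and for the unrestricted statistician alike. Its only assumption is that there is an event $B$ with

$$0<P(B)<1\qquad\text{for all }P\in H.\tag{5}$$

This holds, for instance, whenever $H$ consists of two or more mutually absolutely continuous laws.

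Section 2 shows that Condition F and randomization are necessary. Section 3 treats two simple hypotheses and exhibits the basic mechanism, by which the automaton spends almost all its time on rare stretches of the tape. The general construction arranges that these stretches be ones which happen to spell out a long statistical computation. Section 4 describes the computation, Section 5 shows how it is recognized, and Section 6 proves the main theorem. Examples follow in Section 7.

The literature on finite-state inference is surveyed in [2]. It concerns automata that read forward, as do the impossibility theorem of Kontorovich [13] and the recent adversarial version of (1) by Managoli and Prabhakaran [14]. The known escape from (1) is a rule which varies with time, due to Cover [4] and applied by Hirschler and Cover [11] to the rationality problem of [5]. Topological conditions of the type of Condition F, for unlimited memory, are due to Dembo and Peres [6].

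Several tools are borrowed. Freivalds [9] showed how a randomized two-way automaton can compare two lengths, and Condon and Lipton [3] used such comparisons to check computations of counter machines. The storage of a table in one real parameter appears in [1] and, for finite-state verifiers, in [7]. The domination of time by rare traps is familiar from random walks in random environments [17], [12]. The work closest in method is [3] and [7]. There a prover supplies the computation, and a fixed automaton has a fixed positive error bound. Here there is no prover, correct computations are exponentially rare on the tape, and the error must vanish. The result may also be contrasted with the theorem of Dwork and Stockmeyer [8] that randomized two-way automata with bounded error, running in polynomial expected time on *every* input, recognize only regular languages.

Throughout, $c$ and $C$ are positive constants which may change from line to line. The meaning of "large" may depend on $P$.

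**2. Two necessary conditions.**

THEOREM 1. *Condition F holds if some automaton learns the hypotheses, or if some automaton is consistent, or if there is a consistent test sequence of finite precision. If $\mathfrak X$ is countable, any consistent test sequence will do.*

PROOF. It suffices to find events $A_i$ and lower semicontinuous functions $v_{n,t}$ on $H$ which tend to $0$ on $H_t$ and to $1$ elsewhere. For then

$$H_t=\textstyle\bigcup_k\bigcap_{n\ge k}\{P\in H:v_{n,t}(P)\le\frac12\}.\tag{6}$$

For a test sequence take $v_{n,t}=\Pr\{\delta_n\neq t\}$. With finite precision this is a polynomial in the probabilities of finitely many events. On a countable space it is a sum of nonnegative monomials in the probabilities of points.

For an automaton, the probability of a given finite trajectory is a product, over the cells visited, of factors $Eh(X)$. Each $h$ is a product of transition probabilities, so only countably many $h$ occur. Let the $A_i$ be the sets $\{h>a\}$ with $a$ rational. Then $Eh(X)$ is continuous in $P$, being the uniform limit of $k^{-1}\sum_{i=1}^kP\{h>i/k\}$. On the unbounded tape let $v_{n,t}$ be the expected proportion of the first $n$ decisions which differ from $t$. On the finite tape let it be the probability of halting with a decision other than $t$. Both are countable sums of nonnegative continuous functions. □

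THEOREM 2. *If $P_1$ and $P_2$ are mutually absolutely continuous, no automaton with deterministic $f$ learns the pair or is consistent for it.*

PROOF. An observation $x$ acts only through the map $f(\cdot,x)$. Thus $\mathfrak X$ may be taken finite, with every letter possible under both laws.

Suppose the automaton learns. If the head stayed in a bounded set with positive probability, some finite word would determine the entire trajectory. That word is possible under both laws, which contradicts (3). Hence no pair (state, cell) is repeated, and the head tends to $+\infty$ or $-\infty$. By symmetry, assume that with positive $P_1$-probability it never goes to the left of some cell $-a$.

Following Shepherdson [16], summarize the cells $-a,\cdots,n$ by two items. One is the state in which cell $n+1$ is first entered. The other is a table giving, for each state of entry into these cells from the right, the state in which the head comes back out on the right, or the fact that it loops or leaves on the left. If the head loops or passes $-a$ before reaching $n+1$, the summary is the absorbing value "lost."

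The summaries form a finite Markov chain with the same possible paths under both laws. Some recurrent value other than "lost" is accessible. Under either law, therefore, it occurs with positive frequency on an event of positive probability. Its state of first entry carries a decision which is wrong under one of the laws. Since cell $n$ is reached within $m(n+a+1)$ steps, (3) fails.

On a finite tape the same kind of summary determines the outcome. An accessible recurrent value has positive Cesàro-limit probability under both laws, and this excludes consistency. □

**3. A two-state automaton.** Let $B$ be any event and put $p=P(B)$. Call an observation Heads if it lies in $B$ and Tails otherwise. Fix $0<p^*<1$ and consider the hypotheses $p>p^*$ and $p<p^*$. Any two distinct laws are separated by a problem of this form.

THEOREM 3. *For each $0<\delta\le1$ there is a two-state automaton whose limiting upper proportion of errors is a.s. at most $\delta$, for every $p\ne p^*$. There is a four-state automaton which learns the two hypotheses.*

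PROOF. The state is a guess, Heads or Tails. If the guess agrees with the scanned cell, move right and draw a new guess, which is Heads with probability $p^*$. If it disagrees, keep it, and move left with probability $\delta$, otherwise staying in place. Decide $p>p^*$ when the guess is Tails.

By symmetry let $p>p^*$. If $p=1$ the guess is eventually Tails forever, so let $p<1$. Divide the tape into maximal runs. The *stage* of a run begins with the first agreement at the last cell of the preceding run, and ends with the first agreement at its own last cell.

On a run of $k$ Heads, a guess of Tails sends the automaton back to the cell where the stage began. The stage thus consists of independent attempts, each succeeding with probability $(p^*)^k$. The run has length $k$ with probability $p^{k-1}(1-p)$, so a Heads stage has infinite mean duration. A Tails stage has mean duration at most

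$$\textstyle\sum_k p(1-p)^{k-1}(1-p^*)^{-k}\,k(1+\delta^{-1})<\infty .$$

By the strong law, the first $n$ steps contain $o(n)$ stages and $o(n)$ steps in Tails stages, and the net displacement is $o(n)$. In a Heads stage an error occurs only when the head is about to move right. Right moves exceed left moves by the net displacement, and there are at most $\delta n+o(n)$ left moves. This proves the first assertion.

For the second, take $\delta=1$, and decide according to a second bit which records the guess held at the latest left move. On a run of $k$ Heads this bit is correct after at most $k+1$ steps of the stage. The number of errors is therefore $o(n)$. □

REMARK. For $p=.501$ against $p=.499$, formula (1) requires more than a thousand states to bring the error to $.01$.

**4. A random computation.** In this section and the next, Condition F is assumed to hold for the events $A_1,A_2,\cdots$. The first step is to express the problem through quantities which an automaton can sample. Put

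$$g(x)=\sum_{i\ge1}3^{-i}1_{A_i}(x)\in[0,\tfrac12],\qquad \psi_i(P)=E\,\frac{1-g(X)}{1-g(X)/(i+1)}\quad(i\ge0).\tag{7}$$

A vector $\mathbf a=(a_1,\cdots,a_j)\in\{0,\cdots,j\}^j$ is said to *fit* $P$ if $|\psi_i(P)-a_i/j|\le2/j$ for $1\le i\le j$.

LEMMA 1. *There is a function $\Phi$ from such vectors to $\{1,\cdots,M\}$ with the following property. If $P\in H_t$, then $\Phi(\mathbf a)=t$ for every sufficiently long vector $\mathbf a$ which fits $P$.*

PROOF. First, if $\psi_i(Q_k)\to\psi_i(P)$ for every $i\ge1$, then $Q_k\to P$ in (4). Indeed, $g$ takes values in the compact set of ternary fractions with digits $0$ and $1$, and the digits are continuous functions on this set. For a law on this set with moments $\mu_r$, the mean of $(1-y)/(1-\omega y)$ is

$$\textstyle\sum_{r\ge0}(\mu_r-\mu_{r+1})\,\omega^r,$$

which is analytic for $|\omega|<2$. Its values at $\omega=1/(i+1)$ determine the moments, and hence the law. By compactness, the laws of $g$ under $Q_k$ converge weakly to its law under $P$. Thus $Q_k(A_i)\to P(A_i)$.

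Now list the closed sets of Condition F as $F_1,F_2,\cdots$, each labeled by the hypothesis containing it. Let $\Phi(\mathbf a)$ be the label of the first set having a member which $\mathbf a$ fits, or $1$ if there is none. Let $F_k$ be the first set containing $P$. If arbitrarily long vectors fitted both $P$ and members of one earlier set, those members would converge to $P$. This is impossible, since that set is closed. Hence every long vector fitting $P$ receives the label of $F_k$. □

DEFINITION. A *counter machine* has a finite program, finitely many nonnegative integer counters, initially zero, and a *display* with values in $\{1,\cdots,M\}$, initially $1$. An instruction may raise or lower a counter by one, branch according as a counter is zero or positive, or move the display cyclically by $\pm1$. It may also branch on the toss of one of two coins. The first has nominal probability of heads $\theta$. The second, the *data coin*, has nominal probability $\psi_i(P)$, where $i$ is the content of the first counter. A run is *admissible* if, relative to some filtration, a toss made at step $n$ has conditional probability of heads within $1/n$ of its nominal value.

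LEMMA 2. *There is a single program such that, for a suitable $\theta$ depending on $\Phi$, the following holds. If $P\in H_t$ and $n$ is large, then in any admissible run the display shows $t$ at all steps from $n$ onward, with probability at least $1-\exp(-n^c)$.*

PROOF. Enumerate effectively all pairs $(\mathbf a,u)$, with $u$ a positive integer. Let the $i$th ternary digit of $\theta$ be $1$ if the $i$th pair satisfies $\Phi(\mathbf a)=u$, and $0$ otherwise. Two fractions with digits $0,1$ which first differ at digit $i$ are at least $3^{-i}/2$ apart. So an approximation to $\theta$ within $2/h$ determines its first $i$ digits when $3^i<h/8$.

There is consequently a total recursive function $D(h,a_0,\mathbf a)$, independent of $\Phi$, with this property. If $|a_0/h-\theta|\le2/h$, its value is either $\Phi(\mathbf a)$ or "undecided," and it is $\Phi(\mathbf a)$ when $h$ is large enough in terms of the length of $\mathbf a$. Every recursive function can be computed by a counter machine [15].

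The program works in stages $k=1,2,\cdots$. In stage $k$, an *estimate* of a coin at resolution $j\le k$ is made by tossing it $jk^3$ times and taking the integer part $a$ of the number of heads divided by $k^3$. The estimate is *accurate* if $a/j$ is within $2/j$ of the nominal probability.

The stage makes one trial for each pair $(j,h)$ with $1\le j,h\le k$, in lexicographic order. The trial estimates $\theta$ at resolution $h$ and $\psi_1,\cdots,\psi_j$ at resolution $j$, codes the results in one integer, and evaluates $D$. It is abandoned if it uses more than $k$ instructions apart from the estimation. At the end of the stage the display is moved to the value found by the last trial which was completed and decided, if any. A counter holds a copy of the display for this purpose, so that the display does not move if it already shows that value.

For large $k$ the stage takes between $k^3$ and $k^C$ steps. In particular it begins after step $2k$, so its coins are within $1/(2k)$ of nominal. By the Azuma–Hoeffding inequality, each estimate is inaccurate with probability at most $2e^{-k^2/2}$. There are at most $2k^3$ estimates in the stage.

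Choose $j_0$ so that Lemma 1 applies to all lengths $j\ge j_0$, and choose $h_0$ large enough for length $j_0$. Apart from the estimation, the trial $(j_0,h_0)$ uses a bounded number of instructions. It is therefore completed for all large $k$. Any late stage with accurate estimates thus ends by displaying the result of a trial with $j\ge j_0$, and this result is $t$. Summing $4k^3e^{-k^2/2}$ over $k\ge n^c$ completes the proof. □

An automaton cannot verify that two long strings have exactly the same length. The counter machine will therefore be embedded in a process which makes small errors at every step, with precisely the law that the automaton's own comparisons produce. Put $\sigma(z)=1/(1+2^{-z})$. A *race with margin* $z$ is a trial which is won with probability $\sigma(z)$. A *noise term* is an integer random variable $\eta$ with

$$\Pr\{\eta\ge k\}=\sigma(-k),\qquad\text{so that}\qquad\Pr\{\eta=k\}=\sigma(k)\,\sigma(-k-1).\tag{8}$$

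It has exponential tails and is symmetric about $-\frac12$. The factorization in (8) is the reason for this choice.

DEFINITION. Let the program of Lemma 2 have $q$ counters. A *block* is a list of nonnegative integers

$$(\text{flag},\,U,\,R_1,\cdots,R_q,\,S_1,\cdots,S_4).$$

Here $U$ is a unit of length, $R_i$ represents counter $i$ in that unit, and the $S_i$ keep time. Each entry $y$ is written as a *field*, consisting of $y$ symbols $1$ followed by the symbol $\#$. The *transcript* is the concatenation of the successive blocks. Independent observations $\mathbf Y=(Y_1,Y_2,\cdots)$ with law $P$ are attached to its positions.

The *process at scale* $N$ starts from block $0$, equal to $(0,N,0,\cdots,0)$. Each step uses the entries of the latest block as follows.

1. If the flag is $0$, hold a race with margin $S_4-U$, and raise the flag to $1$ if it is won. If the flag was already $1$, hold a race with margin $S_1-U$, and stop if it is won.

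2. If the flag is still $0$, carry out one instruction of the program. In a test for zero, declare counter $i$ positive if a race with margin $2R_i-U$ is won. Let the data coin fall heads with probability
$$\frac{1-g(Y)}{1-\omega g(Y)},\qquad \omega=\frac{U+1}{U+R_1+2},\tag{9}$$
where $Y$ is attached to the $\#$ between the fields $U$ and $R_1$.

3. Write the next block. The flag is written exactly. Every other entry is $\max(0,x+\eta)$, with a fresh noise term $\eta$ and a *target* $x$. The targets for $U,S_1,S_2,S_3,S_4$ are
$$U,\quad S_1+2,\quad S_2+S_1,\quad S_3+S_2,\quad S_4+S_3 .$$
The target for $R_i$ is $R_i+U$, $R_i-U$ or $R_i$, according as counter $i$ has just been raised, lowered or left alone.

The value of the display when the flag is raised is the *verdict*. A word in the symbols $1,\#$ is *ripe* if one of its flag fields contains a $1$. Write $\mathbf P_N$ and $\mathbf E_N$ for probability and expectation for this process.

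LEMMA 3. *Let $P\in H_t$.*

(a) *For large $N$, with $\mathbf P_N$-probability at least $1-\exp(-N^c)$, the verdict is $t$, the transcript is longer than $N^{1.9}$, and all its prefixes of length at least $N^{1.6}$ are ripe.*

(b) *For large $n$ and all $N\le n/8$, the transcript has length at most $n^6$ with $\mathbf P_N$-probability at least $1-\exp(-n^c)$.*

PROOF. The entries $U$ and $S_i$ obey recursions of their own, and may be regarded as defined at all steps. Write $U(s)$, $S_i(s)$ for their values in block $s$. For $n\ge N$ put $b=n^{.01}$. Let $\mathscr E_n$ be the event that in the first $n$ steps

- every noise term has absolute value at most $b$;
- every race with margin at least $b$ is won, and every race with margin at most $-b$ is lost;
- $S_1(s)\ge s$ and $U(s)\le N+s/4$ for all $s\ge b$.

Now $S_1(s)$ is at least a sum of $s$ independent terms of mean $\frac32$. Also $U(s)-N$ is at most the largest of the sums of the last $0,1,\cdots,s$ noise terms of $U$, and these terms have negative mean. Chernoff's bound and the union bound give $\mathbf P_N(\mathscr E_n)\ge1-\exp(-n^c)$ for large $n$, uniformly in $N$. On $\mathscr E_n$, for $1\le s\le n$,

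$$|U(s)-N|\le bs,\qquad S_i(s)\le6bs^i,\qquad S_4(s)\ge cs^4\ \text{ if }s\ge Cb.\tag{10}$$

The last inequality follows by applying three times the bound $S_i(s)\ge\sum_{s/2\le v<s}S_{i-1}(v)-bs$.

For (b), both $S_1-U$ and $S_4-U$ exceed $n/2$ in blocks $n-2$ and $n-1$. The process therefore stops by step $n$. No entry exceeds $Cbn^4$, so the length is at most $n^6$.

For (a), take $n=N$. By (10), the flag is raised at a step $\tau$ between $N^{.2}$ and $N^{.26}$. Let $c_i(s)$ be the content of counter $i$ after $s$ instructions. For $s<\tau$, induction shows that all tests for zero are answered correctly and that

$$|R_i(s)-Nc_i(s)|\le bs^2\le N^{.53}.\tag{11}$$

Indeed, step $s$ adds at most $|U(s-1)-N|+b\le bs$ to the discrepancy, and truncation at zero cannot increase it. By (10) and (11), the margin $2R_i-U$ is below $-N/2$ when $c_i=0$ and above $N/2$ otherwise.

The same bounds give $|\omega-1/(c_1+1)|\le CN^{-.47}\le N^{-.26}$. The derivative of (9) with respect to $\omega$ is at most $1$. Each toss of the data coin uses an observation not used before, at a position determined by the past. Its conditional probability of heads at a step $s\le N^{.26}$ is therefore within $1/s$ of nominal.

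These estimates at step $s$ use only the first two requirements of $\mathscr E_N$, and only up to that step. Follow the process until one of these two requirements fails, the flag is raised, or $N^{.26}$ steps have passed. From then on continue the counter machine with exact tests and coins. This defines an admissible run, and on $\mathscr E_N$ the verdict is its display at step $\tau-1$. Lemma 2 now gives the assertion about the verdict.

Finally, the blocks preceding block $\tau$ have total length at most $CN^{1.52}$. By (10) the process lasts at least $N^{.95}$ steps, during which $U\ge N/2$. This gives the assertions about lengths. □

**5. Finding the computation in the data.** Assume (5). Divide the tape into groups of five cells, which the automaton does by keeping its position modulo five. Following von Neumann [18], call a group *usable* if exactly one of its first two observations lies in $B$, and exactly one of the next two does. A usable group supplies two independent fair bits. These are read as a symbol $1$, $\#$ or $*$, with probabilities $\frac14,\frac14,\frac12$. The fifth observation is attached to the symbol. Other groups are skipped. The symbols, the attached observations, and the numbers of skipped groups are mutually independent. A *move* will mean one operation of the automaton on this derived tape.

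The stretches between consecutive symbols $*$ are called *segments*. They are independent and identically distributed. A segment carries a given word $w$ in the symbols $1,\#$ with probability $\frac12 4^{-|w|}$, where $|w|$ is the length of $w$. Its attached observations will again be denoted by $\mathbf Y$.

If $w$ is ripe and begins with the block $(0,N,0,\cdots,0)$, put

$$\pi_u(w,\mathbf Y)=\mathbf P_N\{\text{the transcript begins with }w\text{ and the verdict is }u\mid\mathbf Y\}.\tag{12}$$

This depends only on $Y_1,\cdots,Y_{|w|}$. For other $w$ put $\pi_u=0$. Let $\pi=\sum_u\pi_u$.

LEMMA 4. *There is a subroutine with at most $CM$ states which, applied to a segment, stays between its two delimiters and accepts with verdict $u$ with probability exactly $\pi_u(w,\mathbf Y)$. Otherwise it rejects. Given the segment, its expected number of moves is at most $C5^{|w|}$. The constants are absolute.*

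PROOF. By counting symbols $\#$, the automaton can find any field of two consecutive blocks. Let $z=z_+-z_-$, where $z_+$ and $z_-$ are fixed affine forms in the entries of these fields, with nonnegative integer coefficients.

A race with margin $z$ is held by the method of [9]. Choose one of the two forms by a fair coin. Sweep over its fields, tossing coins so that the sweep is completed with probability $2^{-z_+}$ or $2^{-z_-}$, as the case may be. Repeat until a sweep is completed, and declare the race won if that sweep was for $z_-$. This has probability

$$2^{-z_-}/(2^{-z_-}+2^{-z_+})=\sigma(z).$$

To toss the data coin, go to the $\#$ between $U$ and $R_1$. With probability $1-g(Y)$ declare heads. Otherwise perform a simple random walk from there until one of the two neighboring symbols $\#$ is hit. If it is the left one, declare tails. If it is the right one, which has probability $\omega$, return and begin again with the same $Y$. The probability of heads is (9).

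The subroutine first checks that block $0$ has the required form. It then imitates the process, holding the current instruction, the flag and the display in its state. It begins a new step whenever $w$ continues past the current block, and rejects if the process stops instead. Parts 1 and 2 of the step are carried out as just described.

In place of part 3, the subroutine examines the fields already on the tape. The flag is compared directly. For any other field, with target $x$ and containing $y$ symbols $1$, it continues with probability

$$\begin{array}{ll}\sigma(y-x)\,\sigma(x-y-1)&\text{if the field is complete and }y\ge1,\\ \sigma(1-x)&\text{if the field is complete and }y=0,\\ \sigma(x-y)&\text{if }w\text{ ends inside the field and }y\ge1,\end{array}\tag{13}$$

and otherwise rejects. Each case takes one or two races. By (8), these are exactly the conditional probabilities that the process would write what is found. At the end of $w$ the subroutine accepts if the flag is $1$, with the display as verdict. Multiplying the conditional probabilities gives (12).

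Only finitely many forms occur, and their coefficients on the fields are at most $2$. Each race thus takes at most $C4^{|w|}$ sweeps on the average. Since $g\le\frac12$, each toss of the data coin takes at most $C(|w|+1)^2$ moves on the average. There are at most $C(|w|+1)$ races and tosses, and the bound on the number of moves follows. □

For $P\in H_t$ and a random segment, put $\pi'=\pi-\pi_t$, the probability of acceptance with a wrong verdict. Define

$$V=4^{|w|}\pi,\qquad Z_\ell=4^\ell E[\pi;\,|w|=\ell],\qquad Z'_\ell=4^\ell E[\pi';\,|w|=\ell].\tag{14}$$

LEMMA 5. *For large $\ell$ and large $x$,*

$$Z'_\ell\le\exp(-\ell^c),\qquad \ell^{1/2}\le Z_\ell\le\ell,\qquad \Pr\{V\ge x\}\ge(\log x)^{1/2}/x.\tag{15}$$

PROOF. The factor $4^{|w|}$ cancels the probability of the word. Hence for every function $h\ge0$ of a segment,

$$E[4^{|w|}\pi_uh]=\tfrac12\sum_N\mathbf E_N\Big[1\{\text{verdict }u\}\sum_w h(w,\mathbf Y)\Big],\tag{16}$$

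where the inner sum is over the ripe prefixes of the transcript.

Take $h=1\{|w|=\ell\}$. Only $N<\ell$ can contribute, so $Z_\ell\le\ell$. In $Z'_\ell$, bound the terms with $N>\ell^{1/7}$ by Lemma 3(a). Bound the others by Lemma 3(b), with $n=\lfloor\ell^{1/6}\rfloor-1$. This gives the first inequality. By Lemma 3(a), each $N$ with $N^{1.6}\le\ell\le N^{1.9}$ contributes at least $\frac14$ to $Z_\ell$. There are at least $c\ell^{5/8}$ such $N$, which gives the lower bound on $Z_\ell$.

For the last inequality put $\ell_1=\lceil N^{1.6}\rceil$ and $\ell_2=\lfloor N^{1.9}\rfloor$. Consider those $N$ for which

$$4^{\ell_1}<x\le(4/3)^{\ell_2}.$$

There are at least $c(\log x)^{5/8}$ of them, and all are large when $x$ is large. Let $V_\ell$ be the value of $V$ on the prefix of length $\ell$ of the transcript. Along ripe prefixes $\pi$ is nonincreasing, so $V_{\ell+1}\le4V_\ell$. Clearly $V_{\ell_1}<x$.

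There are only $2^{\ell_2}$ words of length $\ell_2$. Given $\mathbf Y$, the probability that the transcript has a ripe prefix of that length with $\pi<3^{-\ell_2}$ is therefore at most $(2/3)^{\ell_2}$. Together with Lemma 3(a), this shows that with probability at least $\frac12$ all prefixes of lengths $\ell_1$ to $\ell_2$ exist and are ripe, and $V_{\ell_2}\ge x$. One of them then has $x\le V_\ell<4x$.

Apply (16) with $h=1\{x\le V<4x\}$ and sum over $u$. The result is

$$4x\Pr\{V\ge x\}\ge E[V;\,x\le V<4x]\ge c(\log x)^{5/8}.\qquad\square$$

**6. A class of universal automata.** It remains to give the long accepted segments enough weight to overcome their rarity. The following elementary fact will be used twice.

LEMMA 6. *Let $\xi_1,\xi_2,\cdots$ be independent copies of $\xi\ge0$.*

(a) *If $E\xi<\infty$ and $k>1$, then $\sum_{i\le K}\xi_i^k=o(K^k)$ a.s.*

(b) *If $\Pr\{\xi\ge x\}\ge c(\log x)^{1/2}/x$ for large $x$, then a.s. $\max_{i\le K}\xi_i\ge K$ for all large $K$.*

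PROOF. In (a), almost surely $\max_{i\le K}\xi_i=o(K)$ and $\sum_{i\le K}\xi_i=O(K)$. In (b), the probability that the first $2^j$ terms are all less than $2^{j+1}$ is at most $\exp(-cj^{1/2})$, which is summable. □

THEOREM 4. *Assume* (5). *The following are equivalent.*

(a) *There is a consistent test sequence of finite precision.*

(b) *Condition F holds.*

(c) *Some automaton learns the hypotheses.*

(d) *Some automaton is consistent.*

*When they hold, the automata in* (c) *and* (d) *may be chosen with at most $m_0M^2$ states. That in* (d) *may moreover be chosen so that, for every $P\in H$ and almost every data sequence, its conditional probability of error tends to zero and its conditional expected running time is $O(n^a)$. The constants $m_0$ and $a$ are absolute. If $\mathfrak X$ is countable, the words "of finite precision" may be deleted.*

PROOF. By Theorem 1, each of (a), (c) and (d) implies (b), and on a countable space so does the existence of any consistent test sequence. Assume (b), and let $P\in H_t$.

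*Proof of* (a). Let $j=\lfloor n^{1/3}\rfloor$. Approximate the integrands defining $\psi_1,\cdots,\psi_j$ within $1/(2j)$ by simple functions with values in $[0,1]$. Round their sample means down to multiples $a_i/j$ of $1/j$. By Hoeffding's inequality, $\mathbf a$ fits $P$ with probability tending to one. Decide $\Phi(\mathbf a)$.

*Proof of* (c). The automaton takes the segments in order from left to right and applies the subroutine once to each. If the subroutine accepts, the automaton *dwells* on the segment, with the verdict as its decision. To dwell is to cross the segment repeatedly, tossing a coin of probability $1/64$ at each symbol, until one crossing gives only heads. The number of crossings is geometric with mean $64^{|w|}$. The automaton then passes to the next segment. This takes at most $CM$ states.

Let $\rho$ be the number of original cells occupied by a segment and its delimiters. Each move on the segment takes at most $C\rho$ steps, and $E[\rho\mid w,\mathbf Y]\le C_P(|w|+1)$.

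Let $\xi^3$ be $\rho$ times the number of moves made on the segment outside a dwell with the correct verdict. By Lemma 4, Jensen's inequality and (15),

$$E\xi\le C_P\sum_\ell2^{-\ell}\big((\ell+1)5^\ell\big)^{1/3}+C_P\sum_\ell 4^{-\ell}Z'_\ell\,\big((\ell+1)^264^\ell\big)^{1/3}<\infty.\tag{17}$$

The first sum accounts for the subroutine, and the second for dwells with a wrong verdict. By Lemma 6(a), the number of errors made on the first $K+1$ segments is a.s. $o(K^3)$.

Next let $\zeta^3$ be the number of crossings in a dwell with the correct verdict, and put $\zeta=0$ if there is none. Given large $x$, let $\ell$ be the least integer with $4^\ell\ge2x$. A dwell on a word of length $\ell$ has at least $x^3$ crossings with probability at least $\frac78$. Hence

$$\Pr\{\zeta\ge x\}\ge\tfrac78\,4^{-\ell}(Z_\ell-Z'_\ell)\ge c(\log x)^{1/2}/x .$$

By Lemma 6(b), a.s. the first $K$ segments take at least $K^3$ steps for all large $K$. Throughout the visit to segment $K+1$, the proportion of errors is therefore $o(K^3)/K^3$. This proves (3).

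*Proof of* (d). Let the sample contain $K$ complete segments, and number their delimiters $0,\cdots,K$. Almost surely $K\to\infty$ with $n$. If $K=0$ the automaton halts with any decision. Otherwise it walks among the delimiters, carrying a *candidate* $u\in\{1,\cdots,M\}$. It recognizes delimiters $0$ and $K$ by searching for another $*$ before the end marker.

To *try* a segment, the automaton repeats the following until it passes or is blocked. With probability $\frac12$ it tosses a coin of probability $1/16$ at each symbol of the segment, and passes if all fall heads. With probability $\frac12$ it applies the subroutine twice, and is blocked if both applications accept and the second verdict differs from $u$. The probability of passing segment $i$ is thus $1/r_i^u$, where

$$r_i^u=1+16^{|w|}\,\pi\,(\pi-\pi_u),\tag{18}$$

evaluated on that segment.

At delimiter $0$ the automaton draws a new candidate uniformly and tries segment $1$. At an interior delimiter it tries one of the two adjacent segments, chosen by a fair coin. It moves across if it passes, and stays if it is blocked. At delimiter $K$ it halts and announces its candidate. This takes at most $CM^2$ states.

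With the candidate fixed, the walk is a birth and death chain with resistances $r_i^u$. Put $\Omega_u=\sum_{i\le K}r_i^u$. A newly drawn candidate $u$ is carried to delimiter $K$ with probability $(1/r_1^u)(r_1^u/\Omega_u)=1/\Omega_u$. Therefore

$$\Pr\{\text{decide }u\mid\text{data}\}=\Omega_u^{-1}\Big/\textstyle\sum_v\Omega_v^{-1}.\tag{19}$$

Put $W=16^{|w|}\pi\pi'$. By the Cauchy–Schwarz inequality and (15),

$$EW^{1/2}\le\textstyle\sum_\ell(Z_\ell Z'_\ell)^{1/2}<\infty.$$

Lemma 6(a) gives $\Omega_t=K+\sum_{i\le K}W_i=o(K^2)$ a.s. For $u\ne t$ one has $\pi-\pi_u\ge\pi-\pi'$, and so $r_i^u\ge V_i^2-W_i$. By (15) and Lemma 6(b), a.s. $\Omega_u\ge K^2-o(K^2)$. Thus (19) tends to one for $u=t$. Consistency follows by bounded convergence.

It remains to bound the time. Let $\lambda$ be the greatest length of the $K$ words. By the Borel–Cantelli lemma, a.s. $\lambda\le3\log_2n$ for all large $n$. Hence $\Omega=\max_u\Omega_u\le2n^{13}$. The expected number of candidates drawn is at most $\Omega$. For each candidate the expected number of tries from any one delimiter is at most $2\Omega$, since each such try is the last from that delimiter with probability at least $1/(2\Omega)$. A try takes at most $C16^\lambda5^\lambda$ moves on the average, and a move takes at most $Cn$ steps. The expected running time is therefore bounded by a fixed power of $n$. □

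REMARK. For given $M$, the design of the two automata is the same for all problems. The problem enters only through the event $B$, the function $g$, and the one transition probability $\theta$.

REMARK. The use of an arbitrary real $\theta$ is not the source of the phenomenon. If $\Phi$ is recursive, the program can compute it, and $\theta$ may be dropped. The number of states then depends on $\Phi$. If in addition $\mathfrak X$ is finite, $g$ may be any one-to-one function with dyadic values in $[0,\frac12]$, and all transition probabilities are rational.

**7. Examples.**

EXAMPLE 1. Let the observations be tosses of a coin with bias $0<p<1$. Theorem 4 applies exactly to those hypotheses which are relatively $F_\sigma$ sets of values of $p$. A finite automaton can thus learn whether the coin is exactly fair, with no zone of indifference, or whether $1/p$ is a prime number. It can also distinguish the rational $p$ from any prescribed $F_\sigma$ set of irrationals, and this set may have Lebesgue measure one. This is the problem of [5], for which the finite-memory test of [11] uses a time-varying rule.

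EXAMPLE 2. Let $H$ consist of all laws on the line with $0<P\{X>0\}<1$. Take the $A_i$ to be the half-lines with rational endpoints. Convergence in (4) then implies weak convergence. The normal laws form a closed subset of $H$, and the complement, being open, is a countable union of closed sets. Hence an automaton with at most $4m_0$ states tests normality, with unknown mean and variance, consistently against every alternative in $H$. The same is true of symmetry about the origin, and of any other weakly closed hypothesis.

EXAMPLE 3. The proviso about precision cannot be dropped on uncountable spaces. Among the Borel laws on $[0,1]$ satisfying (5) with $B=[0,\frac12]$, test whether $P$ has an atom. Looking for two exactly equal observations gives a consistent test.

Suppose Condition F held, and include $B$ among the $A_i$. By Lusin's theorem there is a compact perfect set of measure greater than $\frac12$ on which all the $1_{A_i}$ are continuous. The laws on this set which satisfy (5) form a nonempty Baire space in the weak topology. Both hypotheses would be $F_\sigma$ in it, so one would have interior. This is impossible, since both are dense. No automaton solves this problem.

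**8. Conclusions.** The bound (1) measures the joint effect of a finite memory and a single reading. When the second restriction is removed, and (5) holds, a number of states depending only on the number of possible answers suffices for every problem which can be solved with finite precision at all. The rule can remain time-invariant. By Theorem 2 it cannot be deterministic, so that randomization, which in [10] improves the error, here decides whether the error can vanish.

The position of the head is of course an unbounded quantity. The automaton can neither read it nor mark it, and it becomes useful through the data lying nearby. In the universal construction the sample supplies both the evidence and a written record of the calculation which interprets the evidence.

The theorem concerns possibility, and the universal automata are very inefficient. Their verdict rests on a segment whose length is logarithmic in the amount of data read, and no attempt has been made to evaluate $m_0$. Theorem 3 suggests that particular problems may have much smaller solutions. The least universal number of states, the best attainable rate of convergence, and the extent to which (5) can be weakened remain open.

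REFERENCES

[1] Adleman, L. M., DeMarrais, J. and Huang, M.-D. A. (1997). Quantum computability. *SIAM J. Comput.* **26** 1524–1540.

[2] Berg, T., Ordentlich, O. and Shayevitz, O. (2024). Statistical inference with limited memory: a survey. arXiv:2312.15225.

[3] Condon, A. and Lipton, R. J. (1989). On the complexity of space bounded interactive proofs. *Proc. 30th IEEE Symp. Foundations of Computer Science* 462–467.

[4] Cover, T. M. (1969). Hypothesis testing with finite statistics. *Ann. Math. Statist.* **40** 828–835.

[5] Cover, T. M. (1973). On determining the irrationality of the mean of a random variable. *Ann. Statist.* **1** 862–871.

[6] Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* **22** 106–117.

[7] Dimitrijevs, M. and Yakaryılmaz, A. (2018). Probabilistic verification of all languages. arXiv:1807.04735.

[8] Dwork, C. and Stockmeyer, L. (1990). A time complexity gap for two-way probabilistic finite-state automata. *SIAM J. Comput.* **19** 1011–1023.

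[9] Freivalds, R. (1981). Probabilistic two-way machines. *Mathematical Foundations of Computer Science*, Lecture Notes in Comput. Sci. **118** 33–45.

[10] Hellman, M. E. and Cover, T. M. (1970). Learning with finite memory. *Ann. Math. Statist.* **41** 765–782.

[11] Hirschler, P. and Cover, T. M. (1975). A finite memory test of the irrationality of the parameter of a coin. *Ann. Statist.* **3** 939–946.

[12] Kesten, H., Kozlov, M. V. and Spitzer, F. (1975). A limit law for random walk in a random environment. *Compositio Math.* **30** 145–168.

[13] Kontorovich, L. (2012). Statistical estimation with bounded memory. *Statist. Comput.* **22** 1155–1164.

[14] Managoli, M. A. and Prabhakaran, V. M. (2026). Memory constrained adversarial hypothesis testing. arXiv:2605.12063.

[15] Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall, Englewood Cliffs.

[16] Shepherdson, J. C. (1959). The reduction of two-way automata to one-way automata. *IBM J. Res. Develop.* **3** 198–200.

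[17] Solomon, F. (1975). Random walks in a random environment. *Ann. Probability* **3** 1–31.

[18] von Neumann, J. (1951). Various techniques used in connection with random digits. *Nat. Bur. Standards Appl. Math. Ser.* **12** 36–38.
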